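# The Square Root Barrier for Deflected and Segregated Decision Rules in Project Networks with Uncorrelated Activities

Claude

*Autonomous unpublished manuscript*

## Abstract

Deflected and segregated linear decision rules turn a stochastic program into a second order cone (SOC) program, but their accuracy has mostly been judged by experiment. We determine their worst case accuracy on the project management problem on which they were first tested. The project has $m$ uncorrelated activities, and the benchmark is the largest expected delay beyond the nominal completion time that the means and variances allow. We show that the SOC model overestimates this delay by a factor of at most $\sqrt m$. This order is attained even if the uncertainties are segregated arbitrarily finely and all expectations are computed exactly. Deflected rules built from arbitrary functions of $d$ durations at a time still lose a factor of order $\sqrt m/(d\log m)$. The examples have pairwise independent, two-valued durations. Finally, we show that the barrier is not computational: a semidefinite program of polynomial size loses only a factor $O(\sqrt{\log m})$.

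## 1 Introduction

Linear decision rules make stochastic programs tractable, at the price of being conservative or even infeasible. Chen, Sim, Sun and Zhang [7] propose two remedies. A deflected rule tolerates constraint violations and repairs each along a fixed direction. A segregated rule splits each primitive uncertainty into pieces and responds to them separately. They prove that these rules are at least as good as linear ones, observe that the splitting can be repeated, and report encouraging results on a project network.

Later work offers finer segregations and liftings (Goh and Sim [9], Georghiou, Wiesemann and Kuhn [8], Bertsimas, Sim and Zhang [5]) and polynomial rules (Bertsimas, Iancu and Parrilo [3]). Less is known about what such refinements can achieve. Bertsimas and Goyal [2] obtain square root bounds for affine policies in two-stage robust covering problems, where neither expectations nor deflections arise. Hanasusanto and Kuhn [10] observe large gaps for quadratic rules numerically, under Wasserstein ambiguity.

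For project networks, tight bounds are tractable when only marginal moments are specified (Bertsimas, Natarajan and Teo [4]), or only covariances among activities entering the same event (Padmanabhan, Natarajan and Murthy [14]). Neither model can express that the activities along a path are uncorrelated. With the full covariance matrix, Natarajan, Teo and Zheng [12] give a completely positive formulation and relax it. We are not aware of a published approximation guarantee for that relaxation, or for the rules of [7], on project networks.

In this paper we ask how far the models of [7] can be improved on networks with $m$ uncorrelated activities. All ratios concern the expected delay, relative to its tight mean-covariance bound.

- No valid bound based on means and covariances improves on the deflected linear model by more than a factor $\sqrt m$ (Theorem 1).
- A loss of $\sqrt m/108$ can occur however finely one segregates, and however sharply one bounds the expected violations (Theorem 2). The first stage decisions can suffer a loss of the same order (Corollary 1).
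- Deflected polynomial rules of degree $d$, and more generally deflected sums of functions of $d$ durations, can lose $\Omega(\sqrt m/(d\log m))$ (Theorem 3). For polylogarithmic $d$, the simplest deflected rule is therefore optimal in this class in the worst case, up to polylogarithmic factors.
- A semidefinite program of polynomial size, indexed by pieces of paths, loses only $O(\sqrt{\log m})$ (Theorem 4).

Section 2 introduces the model. Section 3 analyzes decision rules of increasing generality. Section 4 presents the semidefinite approximation, and Section 5 concludes.

**Notations** Random quantities carry a tilde, and a prime denotes transposition. We write $a^+=\max\{a,0\}$, $a^-=\max\{-a,0\}$, and $\circ$ for the componentwise product. Negative powers of a positive semidefinite matrix are taken on its range. The unit mass at $y$ is $\delta_y$.

## 2 A Project Management Model

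A project is an acyclic network with $m\ge2$ arcs, called activities. Each lies on a path from the start event $1$ to the end event $n$. Activity $e$ lasts
$$t_e(z)=\mu_e+\sigma_ez_e,$$
and the completion time $Q(z)$ is the length of a longest path. Let $\mathbb F$ be the family of distributions of $\tilde z$ with mean zero and identity covariance. The *worst case expected delay* is
$$\Delta^*=\sup_{P\in\mathbb F}\mathrm E_P\,Q(\tilde z)-Q(0).$$
This quantity is unchanged if a deterministic activity is put before the whole project. If a due date of at least the nominal length is modeled as an arc from $1$ to $n$, it is the worst case expected tardiness.

A decision rule assigns a tentative time $y_i(z)$ to each event, with $y_1=0$. The slack of $e=(i,j)$ is $w_e=y_j-y_i-t_e$. Deflection repairs a negative slack by postponing $j$ and all its successors by $w_e^-$. No fixed repair direction is cheaper, because the slacks along a path through $e$ determine the end time. The deflected rule thus completes the project at time
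$$D_y(z)=y_n(z)+\sum_e w_e(z)^-\ \ge\ Q(z).$$

**Definition 1** A function is *$d$-local* if it is a sum of functions, each depending on at most $d$ coordinates of $z$. We let $\Delta_d(P)$ be the infimum of $\mathrm E_PD_y(\tilde z)-Q(0)$ over rules whose event times are integrable and $d$-local.

Linear rules, and rules segregated coordinatewise into any number of pieces, are $1$-local. Polynomials of degree $d$ in the pieces are $d$-local. The value $\Delta_d(P)$ grants the modeler full knowledge of $P$ and exact expectations.

For affine rules, write $w_e(z)=w_e^0+\mathbf w_e'z$. Without support information, the SOC model of [7] predicts the delay
$$\Delta_{SOC}=\inf_{y\text{ affine}}\Big\{y_n(0)+\sum_e\tfrac12\Big(-w_e^0+\sqrt{(w_e^0)^2+\|\mathbf w_e\|^2}\Big)\Big\}-Q(0).\tag{1}$$
Each summand bounds $\mathrm E\,w_e^-$, so $\Delta^*\le\Delta_{SOC}$. Let $\bar Z_{DLDR}$ and $\bar Z_{SDLDR}$ be the values of the deflected and the segregated deflected models of [7], given the supports and moments of some $P\in\mathbb F$. Theorems 1 and 4 of [7] give
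$$\Delta_1(P)\le\bar Z_{SDLDR}-Q(0)\le\bar Z_{DLDR}-Q(0)\le\Delta_{SOC}.\tag{2}$$
The undeflected models also have value at least $Q(0)+\Delta_1(P)$.

Our lower bounds on $\Delta^*$ come from random paths. The coupling used below is the classical one that maximizes correlation for given covariances (see Olkin and Pukelsheim [13]).

**Proposition 1** *Let $\tilde X$ be the incidence vector of a random path from $1$ to $n$, and let $\Gamma$ be the covariance matrix of $\sigma\circ\tilde X$. For every $\lambda\ge1$,*
$$\mu'\mathrm E\tilde X+\lambda\operatorname{tr}\Gamma^{1/2}-Q(0)\le\lambda^2\Delta^*.$$

**Proof:** Put $\tilde a=\sigma\circ\tilde X$ and $\tilde z=\Gamma^{-1/2}(\tilde a-\mathrm E\tilde a)+\tilde\xi$. Here $\tilde\xi$ is independent and centered, and its covariance is the projection onto the kernel of $\Gamma$. The law of $\tilde z$ is in $\mathbb F$, and
$$\mathrm EQ(\lambda\tilde z)\ge\mathrm E(\mu'\tilde X+\lambda\tilde a'\tilde z)=\mu'\mathrm E\tilde X+\lambda\operatorname{tr}\Gamma^{1/2}.$$
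The vector that equals $\lambda\tilde z$ with probability $\lambda^{-2}$, and zero otherwise, also has its law in $\mathbb F$. Its expected delay is $\lambda^{-2}(\mathrm EQ(\lambda\tilde z)-Q(0))$. ∎

## 3 Limits of Approximation via Decision Rules

We first prove a guarantee for deflected linear rules. We then show that segregation does not improve its order, and that rules of higher order improve it very little.

### 3.1 Deflected linear decision rules

**Theorem 1** *For every project with $m$ uncorrelated activities, $\Delta^*\le\Delta_{SOC}\le\sqrt m\,\Delta^*$.*

**Proof:** The summand of $e$ in (1) is the maximum of $-u_ew_e^0-v_e'\mathbf w_e$ over the ball $\|v_e\|^2\le u_e(1-u_e)$. These balls are compact, so we may exchange the infimum and the maximum. This gives
$$Q(0)+\Delta_{SOC}=\mu'u+\sum_e\sigma_ev_{ee}\tag{3}$$
for some $(u,v)$ in the balls such that $u$ is a unit flow from $1$ to $n$, and each $g^j=(v_{ej})_e$ is conserved at every event. Note that $v_e=0$ when $u_e=0$. Such arcs are omitted from the sums below.

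Generate a path $\tilde X$ by leaving each event along an arc chosen with probability proportional to $u_e$. Then $\mathrm E\tilde X=u$. Given arc lengths $c$, let $\phi_i$ be the expected remaining length from event $i$, and put $\hat c_e=c_e+\phi_j-\phi_i$ for $e=(i,j)$. The successive values of $\hat c$ along the path are martingale differences with sum $c'\tilde X-\phi_1$. Hence $\operatorname{Var}(c'\tilde X)=\sum_eu_e\hat c_e^2$. Conservation gives $c'g^j=\hat c'g^j$, so
$$(c'g^j)^2\le\operatorname{Var}(c'\tilde X)\sum_e v_{ej}^2/u_e.$$

Let $b^j=\sigma\circ g^j$, and let $\Gamma$ be as in Proposition 1. Taking $c=\sigma\circ a$ for arbitrary $a$ shows that $b^j$ lies in the range of $\Gamma$, with $b^{j\prime}\Gamma^{-1}b^j\le\sum_ev_{ej}^2/u_e$. Therefore
$$\sum_jb^{j\prime}\Gamma^{-1}b^j\le m,\qquad \sum_j\|b^j\|^2\le\sum_e\sigma_e^2u_e(1-u_e)=\operatorname{tr}\Gamma.$$
By the Cauchy–Schwarz inequality,
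$$\sum_jb^{j\prime}\Gamma^{-1/2}b^j\le\sqrt{m\operatorname{tr}\Gamma}\le\sqrt m\operatorname{tr}\Gamma^{1/2}.$$
A second application, with $\mathbf e_j$ the unit vectors, yields
$$\sum_j\sigma_jv_{jj}=\sum_j(\Gamma^{1/4}\mathbf e_j)'(\Gamma^{-1/4}b^j)\le m^{1/4}\operatorname{tr}\Gamma^{1/2}.$$
Substitute this in (3) and apply Proposition 1 with $\lambda=m^{1/4}$. ∎

### 3.2 Segregated decision rules

To bound all local rules from below, we send measures through the network. Write $\alpha\equiv_d\beta$ if two signed measures give the same integral to every $d$-local function.

**Proposition 2** *Let $P$ have finite support, and let each activity carry a measure $\nu_e$ with $0\le\nu_e\le P$. Suppose that inflow $\equiv_d$ outflow at every event other than $1$ and $n$, and that the inflow at $n$ is $\equiv_dP$. Then*
$$\Delta_d(P)\ge\sum_e\int t_e\,d\nu_e-Q(0).$$

**Proof:** We have $\mathrm E_Pw_e^-\ge-\int w_e\,d\nu_e$. For a $d$-local rule, conservation gives $\sum_e\int w_e\,d\nu_e=\mathrm E_Py_n-\sum_e\int t_e\,d\nu_e$. Summing the inequalities proves the claim. ∎

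We also need pairwise independent bits whose sum is occasionally very large.

**Proposition 3** *Let $r\ge4$, and let $\tau\ge0$ be a measure on $\{4,\dots,r\}$ with $\sum_yy^2\tau(y)\le1/12$. There are $r$ exchangeable, pairwise independent bits whose sum $\tilde Y$ has law $\pi$ and mean $\rho$ satisfying*
$$\pi\ge\tau,\qquad\pi(0),\pi(1)\ge\tfrac13,\qquad\tfrac13\le\rho\le1,\qquad\operatorname{Var}\tilde Y\le\rho.$$

**Proof:** For $s\in[0,1/6]$, take $\tau+\delta_1/3+s\delta_3$ and put the remaining mass at $0$. The mass and first moment of $\tau$ are at most $1/12$, so $\pi(0)\ge5/12$ and $1/3\le\rho\le11/12$. Given $\tilde Y$, place the ones uniformly at random. The bits are pairwise independent exactly when
$$\mathrm E\,\tilde Y(\tilde Y-1)-(1-1/r)\rho^2=0.$$
The left side is at most $\frac1{12}-\frac34\cdot\frac19=0$ at $s=0$, and at least $1-\rho^2>0$ at $s=1/6$. So it vanishes for some $s$, and then $\operatorname{Var}\tilde Y=\rho(1-\rho/r)$. ∎

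Both examples below consist of stages. Under $P$, each stage has an independent copy of these bits, and $\tilde z$ consists of the standardized durations. Coordinates with $\sigma_e=0$ may be taken to be independent signs.

Within a stage, we identify a signed measure on the values of $\tilde Y$ with a measure on $z$, by placing the ones uniformly and letting all other coordinates keep their law independently. Thus $\pi$ is identified with $P$. We will repeatedly use
$$(a-M)^+\le a^2/(4M)\qquad(M>0).\tag{4}$$

**Theorem 2** *For every $k\ge4$ there are a series-parallel project with $m=5k^2+1$ activities and a distribution $P$, with pairwise independent random durations in $\{0,1\}$, such that*
$$\Delta_1(P)\ge\frac{\sqrt m}{108}\,\Delta^*>0.$$

**Proof:** Apply Proposition 3 with $r=k$ and $\tau=\delta_k/(12k^2)$, and put $p=\rho/k$. A stage consists of a chain of $k$ activities, each lasting one minus its bit, in parallel with $4k$ activities of fixed duration $k/2$. Put $k$ stages in series. Add an activity from $1$ to $n$ of fixed duration $k(k-\rho)+k\rho/4$. This duration is $Q(0)$.

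Let $\tilde W_i$ be the length of the $i$th chain minus its mean $k-\rho$. Then
$$Q(\tilde z)-Q(0)\le\Big(\sum_i\tilde W_i-\frac{k\rho}4\Big)^++\sum_i\Big(-\tilde W_i-\Big(\frac k2-\rho\Big)\Big)^+.$$
Under every distribution in $\mathbb F$, the $\tilde W_i$ are uncorrelated with variance at most $\rho$. Since $k/2-\rho\ge k/4$, inequality (4) gives $\Delta^*\le1+\rho$.

Now let the direct activity carry $\frac23P$. In each stage, let every chain activity carry $\frac{1-p}3\delta_0$, and every fixed activity carry $\frac p{12k}\delta_k$. These measures are at most $\pi$. The total through a stage is $\frac13((1-p)\delta_0+p\delta_k)$, which has the same one-dimensional marginals as $\frac13P$. Proposition 2 applies with $d=1$ and gives
$$\Delta_1(P)\ge\frac13\Big[k\Big((1-p)k+p\frac k2\Big)-Q(0)\Big]=\frac{k\rho}{12}.$$
By (2) and Theorem 1, $\Delta^*>0$. The ratio is at least $k\rho/(12(1+\rho))\ge k/48$, and $\sqrt m\le9k/4$. ∎

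Hence each of the four quantities in (2) has worst case ratio $\Theta(\sqrt m)$ to $\Delta^*$.

**Remark 1:** The SOC models use only supports and pairwise marginals. They therefore return the same values if the durations in the example are fully independent, as in the experiments of [7].

One might hope that an inaccurate objective still selects a good first stage decision. In the resource allocation model of [7], a decision $x\in[0,1]^m$ subject to a linear budget replaces $\sigma_e$ by $(1-x_e)\sigma_e$. Write $\Delta^*(x)$ for the resulting worst case expected delay.

**Corollary 1** *There are such instances, with $m$ arbitrarily large and $P$ pairwise independent, in which every allocation minimizing one of the quantities in (2) has expected delay $\Omega(\sqrt m)\min_x\Delta^*(x)$ under $P$. This holds even if all activities then start as early as possible.*

**Proof:** Put $L=k\rho/12$. After the project of Theorem 2, append two parallel activities with durations $L$ and $L+(1-x_0)L\tilde z_0$, where $\tilde z_0$ is an independent random sign. Let $\bar x$ be the average allocation to the $k^2$ chain activities, and impose the budget $\bar x+x_0\le1$. The choice $x_0=1$ shows that $\min_x\Delta^*(x)\le1+\rho$.

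For $\bar x=1$, use the nominal event times and the end time $Q(0)+Lz_0/2$. This gives $\Delta_{SOC}\le L/2$.

For an arbitrary allocation, keep the previous measures, and split $P$ between the two new activities according to the sign of $z_0$. The allocation lowers the contribution of the chains by $k^2\bar x\,p(1-p)/3\le4L\bar x$. Thus
$$\Delta_1(P)\ge L(1-4\bar x)+L(1-x_0)/2\ge L(1-\tfrac72\bar x).$$
Every minimizer therefore has $1-x_0\ge\bar x\ge1/7$. The appended pair then has expected delay at least $L/14$. The first part has nonnegative expected delay by Jensen's inequality. The ratio is at least $k/672$. ∎

### 3.3 Decision rules of higher order

The preceding measures conserve only one-dimensional marginals, so they say nothing about quadratic rules. To handle every order, we use two lanes that repeatedly exchange a small amount of mass. Each exchange is invisible to $d$-local functions, but together they shift the conditional mean of a chain by a constant.

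**Theorem 3** *For all integers $d,K\ge1$ there are a project with $m=\Theta(4^KK^2d^2)$ activities and a distribution $P$, with pairwise independent random durations in $\{0,1\}$, such that*
$$\Delta_d(P)\ge\frac{2^K}{384}\,\Delta^*\ge\frac{\sqrt m}{5000\,d\log_2m}\,\Delta^*>0.$$
*All durations are nonnegative, and at most two activities enter, and at most two leave, any event.*

**Proof:** Set
$$k=2^K,\qquad R=16kK^2,\qquad r=Rd^2,\qquad M=R/32,\qquad\eta=1/(24r).$$

*(a) A measure invisible to local functions.* Let $\kappa_0,\dots,\kappa_d$ be the values at $1$ of the Lagrange basis polynomials for the nodes $Rj^2$, $j=0,\dots,d$. Define
$$\gamma=\delta_1-\kappa_0\delta_0,\qquad\theta=-\sum_{j=1}^d\kappa_j\delta_{Rj^2}.$$
Then $\gamma+\theta$ annihilates all polynomials of degree at most $d$. The average of a $d$-local function of $r$ bits over the vectors with sum $Y$ is such a polynomial in $Y$ (Minsky and Papert [11]). Hence
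$$\gamma+\theta\equiv_d0.\tag{5}$$
The use of squares as nodes follows Špalek's dual polynomial for the OR function [16].

We have $\kappa_0=\prod_{i=1}^d(1-1/(Ri^2))\in[\frac12,1]$. For $j\ge1$,
$$|\kappa_j|\le\frac1{Rj^2}\prod_{1\le i\le d,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac2{Rj^2}\binom{2d}{d+j}\Big/\binom{2d}d.$$
Since $\sum_{j\ge1}j^2\binom{2d}{d+j}=4^dd/4$ and $\binom{2d}d\ge4^d/(2d)$, it follows that
$$\sum_y|\theta(y)|\le4/R,\qquad\sum_yy^2|\theta(y)|\le Rd^2=r.\tag{6}$$
Apply Proposition 3 with $\tau=|\theta|/(12r)$. The supports of $\gamma$ and $\theta$ are disjoint, so
$$|\gamma|/6+\eta|\theta|\le\pi/2.\tag{7}$$

*(b) The network.* There are two lanes, A and B. The start event leads to A by an activity of duration $0$, and to B by one of duration $k/24$. Then come $k$ stages, after which both lanes lead to $n$ with duration $0$.

A *crossing* joins one event in each lane to the next event in each lane by four activities. The two that stay in a lane last $M$, and the two that change lanes last $0$. A stage consists of $4r$ crossings, a work section, and $4r$ further crossings. In the work section, lane A is a chain of $r$ activities whose durations are the bits, and lane B is one activity of fixed duration $\rho$.

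The path that stays in B has length $Q(0)$. The number of activities is $m=k(33r+1)+4\le544(kKd)^2$.

*(c) The true delay is bounded.* For an interval $I$ of stages, let $\tilde W_I$ be the total length of their chains minus its mean. The path that stays in A exceeds $Q(0)$ by $\tilde W_{[1,k]}-k/24$.

A path with $j\ge1$ lane changes loses $jM$. It uses the chains on at most $j$ maximal intervals $I$, because consecutive intervals are separated by at least two changes. By (4), it exceeds $Q(0)$ by at most $\sum_I\tilde W_I^2/(4M)$.

As in the Rademacher–Menshov inequality, partition each $I$ into at most $2K$ dyadic intervals. The intervals $I$ are disjoint, so
$$\sum_I\tilde W_I^2\le2K\sum_{J\text{ dyadic}}\tilde W_J^2.$$
The right side does not depend on the path. Under every distribution in $\mathbb F$, its expectation is at most $2K(K+1)k\le4K^2k$. Hence
$$\Delta^*\le\frac k{4(k/24)}+\frac{K^2k}M=8.$$

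*(d) Every local rule has a large delay.* Put $\alpha_h=\pi/2+h\eta\gamma$ for $0\le h\le4r$. Each lane carries $P/2$ on its initial and final activity, and receives $P/2$ at the beginning and end of each stage.

Consider a crossing before the work section, at which A receives $\alpha_h$ and B receives $\pi-\alpha_h$. Assign the measures
$$\begin{aligned}
\mathrm{A\to A}&:\ \alpha_{h+1}-\eta\theta^-,&\qquad \mathrm{A\to B}&:\ \eta\theta^+,\\
\mathrm{B\to B}&:\ \pi-\alpha_{h+1}-\eta\theta^+,&\qquad \mathrm{B\to A}&:\ \eta\theta^-.
\end{aligned}$$
Since $4r\eta=1/6$, all four lie between $0$ and $\pi$ by (7). The outflows are $\alpha_h+\eta(\gamma+\theta)$ and $\pi-\alpha_h-\eta(\gamma+\theta)$, which are equivalent to the inflows by (5). The next two events receive exactly $\alpha_{h+1}$ and $\pi-\alpha_{h+1}$.

In the work section, A carries $\alpha_{4r}=\pi/2+\gamma/6$ and B carries $\pi-\alpha_{4r}$. In the remaining crossings, replace $(\gamma,\theta)$ by $(-\gamma,-\theta)$ in each step, so that $h$ decreases back to $0$. The hypotheses of Proposition 2 now hold.

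We compare the value of these measures with $Q(0)$.

- Each work section gains $\int(Y-\rho)\,d\alpha_{4r}=(1-\rho+\rho\kappa_0)/6\ge1/12$.
- By (6), the crossings of one stage lose at most $8r\eta M\cdot4/R=1/24$.
- The two initial activities lose $k/48$.

Therefore $\Delta_d(P)\ge k/12-k/24-k/48=k/48$.

Together with (c), this gives the ratio $k/384$, and $\Delta^*>0$ follows as before. Finally, $\sqrt m\le24kKd$ and $K\le\frac12\log_2m$, so $k\ge\sqrt m/(12d\log_2m)$. ∎

**Remark 2:** The order $d$ may grow with the network. Fix $0<\varepsilon<1/2$ and let $d$ be a suitable power of $k$. Then rules of order $m^{\varepsilon-o(1)}$ still lose a factor $m^{1/2-\varepsilon-o(1)}$. The theorem does not cover liftings by arbitrary nonlinear functions of long sums of durations, which [5] and [8] also allow.

## 4 A Semidefinite Approximation

We now show that the loss in Section 3 can be avoided in polynomial time. We describe a path by its middle event, then by the middle events of its halves, and so on, as in the recursion of Chekuri and Pál [6]. To this description we apply a relaxation of the doubly nonnegative type used in [12].

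Let $K=\lceil\log_2m\rceil$. By subdividing activities with dummy activities of duration zero, arrange the events in layers $0,\dots,2^K$, with every activity joining consecutive layers. This changes neither $Q$ nor $\Delta^*$. The $2^K$ steps between layers form a binary tree of dyadic intervals $B$. Vectors and matrices indexed by the activities in $B$ are padded with zeros when necessary.

A *segment* $s=(B,i,j)$ consists of an interval and two events on its boundary layers, with $j$ reachable from $i$. If $B$ is a leaf, the *options* of $s$ are the activities from $i$ to $j$. Otherwise $s$ has one option for each middle-layer event on a path from $i$ to $j$. Such an option determines two child segments, and is called their parent. Options of different segments are regarded as distinct. Every path uses exactly one option in each interval.

The variables of the model are vectors $\mathbf 1$, $\zeta_e$ and $\chi_\alpha$ in a Euclidean space, where $\alpha$ ranges over the options. Write $\chi_s$ for the sum of $\chi_\alpha$ over the options of $s$, and define
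$$\begin{aligned}
Z_{SDP}=\max\ &\sum_e\langle\mu_e\mathbf 1+\sigma_e\zeta_e,\chi_e\rangle\\
\text{s.t. }&\mathbf 1\text{ and the }\zeta_e\text{ are orthonormal},\\
&\chi_{\rm root}=\mathbf 1,\qquad\chi_s=\sum_{\alpha\text{ parent of }s}\chi_\alpha\quad(s\ne{\rm root}),\\
&\langle\chi_\alpha,\chi_\beta\rangle\ge0\quad\text{for all }\alpha,\beta,\\
&\langle\chi_\alpha,\chi_\beta\rangle=0\quad\text{for distinct }\alpha,\beta\text{ in the same interval}.
\end{aligned}\tag{8}$$
In terms of the Gram matrix, this is a semidefinite program of size polynomial in $m$.

**Theorem 4** *For every project with $m\ge2$ uncorrelated activities,*
$$\Delta^*\le Z_{SDP}-Q(0)\le10\Big(1+\sqrt{\lceil\log_2m\rceil}\Big)\Delta^*.$$

Part (b) of the proof adapts the weighted Cauchy–Schwarz argument behind Fefferman's inequality for noncommutative martingales (Pisier and Xu [15]; see also [1]). Our increments need not be orthogonal. The random path in part (a) is designed to pay for their cross terms.

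**Proof:** Given $P\in\mathbb F$, take in $L^2(P)$ the constant $1$, the coordinates $\tilde z_e$, and the indicators of the options used by a longest path. This solution is feasible with value $\mathrm E_PQ(\tilde z)$, which proves the first inequality.

Now fix a feasible solution. The vectors $\chi_\alpha$ of each interval sum to $\mathbf 1$, so $p_\alpha:=\langle\chi_\alpha,\mathbf 1\rangle=\|\chi_\alpha\|^2$. Discard options and segments of weight zero. The objective is $\sum_e\mu_ep_e+G$, where $G=\sum_e\sigma_e\langle\zeta_e,\chi_e\rangle$.

*(a) A random path.* Starting at the root, choose an option with probability proportional to $p_\alpha$, and continue independently in the two child segments. By induction, this *basic process* uses each option $\alpha$ with probability $p_\alpha$.

For a segment $s$ in $B$ and its option $\alpha$, let $\ell_s$ and $\ell_\alpha$ be the corresponding conditional means of $\sigma\circ\tilde X$ on $B$. Put
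$$c_\alpha=\ell_\alpha-\ell_s,\qquad C_B=\sum_{\alpha\text{ in }B}p_\alpha c_\alpha c_\alpha'.$$
By the law of total covariance and the conditional independence of the halves, $\sigma\circ\tilde X$ has covariance $\sum_BC_B$.

There is a second way to continue from an option $\alpha$ in $B$. The numbers $\langle\chi_\alpha,\chi_\beta\rangle/p_\alpha$ are nonnegative and satisfy the same linear equations as the $p_\beta$. Among the options in $B$, they are concentrated on $\alpha$. Running the process below $\alpha$ with these numbers produces a subpath that uses each activity $e$ in $B$ with probability
$$q^\alpha_e=\langle\chi_\alpha,\chi_e\rangle/p_\alpha.$$
Moreover, $\sum_{\alpha\text{ in }B}p_\alpha q_e^\alpha=p_e$. Define
$$f_\alpha=\sigma\circ q^\alpha-\ell_\alpha,\qquad F_B=\sum_{\alpha\text{ in }B}p_\alpha f_\alpha f_\alpha',\qquad H_B=C_B+F_B/K.$$
At a leaf, $F_B=0$.

For $0\le j<K$, *process $j$* follows the basic process until the options at depth $j$ have been chosen. In each interval of that depth, an independent fair coin then selects one of the two continuations. The activity probabilities remain $p_e$. Given the options, the coin in $B$ moves the conditional mean by $\pm f_\alpha/2$. The covariance is therefore at least $\frac14\sum_{B\text{ at depth }j}F_B$ in the semidefinite order.

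Use the basic process with probability $1/5$, and each process $j$ with probability $4/(5K)$. The resulting path satisfies
$$\mathrm E\tilde X_e=p_e,\qquad\Gamma\succeq\tfrac15\sum_BH_B.\tag{9}$$

*(b) A bound on $G$.* Fix $\varepsilon>0$. On the activities in $B$, let
$$S_B=\Big(\varepsilon I+\sum_{b\subseteq B}H_b\Big)^{1/2}.$$
Let $T_B$ be the direct sum of these matrices for the two halves of $B$, with $T_B=0$ at a leaf. The square root is operator monotone, so $\Lambda_B:=S_B-T_B\succeq0$. Also $S_B=\sum_{b\subseteq B}\Lambda_b$. Write $S$ for the matrix at the root. Since $H_B\preceq S_B^2-T_B^2$,
$$\operatorname{tr}(S_B^{-1}H_B)\le\operatorname{tr}S_B-\operatorname{tr}(T_BS_B^{-1}T_B)=2\operatorname{tr}\Lambda_B-\operatorname{tr}(\Lambda_BS_B^{-1}\Lambda_B).$$
Summing over $B$ gives
$$\sum_B\operatorname{tr}(S_B^{-1}H_B)\le2\operatorname{tr}S.\tag{10}$$

We now work with arrays of vectors indexed by activities. Matrices act on the index, and inner products are summed over it. Let
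$$A=(\sigma_e\chi_e)_e,\qquad L_B=\sum_{\alpha\text{ in }B}\ell_\alpha\chi_\alpha,\qquad N_B=\sum_{\alpha\text{ in }B}c_\alpha\chi_\alpha,$$
and let $A_B$ be the restriction of $A$ to $B$. At a leaf, $L_B=A_B$. Elsewhere, $\ell_\alpha$ is the sum of the means of its child segments. By the equations in (8), $L_B$ is then the sum of $\ell_s\chi_s$ over the segments of both halves. Telescoping gives
$$\sum_{b\subsetneq B}N_b=A_B-L_B,\qquad\sum_BN_B=A-\ell_{\rm root}\mathbf 1.\tag{11}$$

Put $U_B=S_B^{-1}N_B$ and $V_b=\sum_{B\supseteq b}U_B$. Then $\sum_b\Lambda_bV_b=\sum_BN_B$. The $\zeta_e$ are orthonormal and orthogonal to $\mathbf 1$, so the Cauchy–Schwarz inequality gives
$$G^2=\Big(\sum_b\langle\zeta,\Lambda_bV_b\rangle\Big)^2\le\operatorname{tr}S\cdot\sum_b\langle V_b,\Lambda_bV_b\rangle.$$
Only nested pairs of intervals appear when the last sum is expanded. By (11) and the orthogonality of the options in one interval,
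$$\begin{aligned}
\sum_b\langle V_b,\Lambda_bV_b\rangle&=\sum_B\langle U_B,N_B\rangle+2\sum_B\sum_{b\subsetneq B}\langle U_B,N_b\rangle\\
&=\sum_B\sum_{\alpha\text{ in }B}p_\alpha\big(c_\alpha'S_B^{-1}c_\alpha+2c_\alpha'S_B^{-1}f_\alpha\big)\\
&\le(1+\sqrt K)\sum_B\operatorname{tr}(S_B^{-1}H_B).
\end{aligned}$$
The last step uses $2c'S_B^{-1}f\le\sqrt K\,(c'S_B^{-1}c+f'S_B^{-1}f/K)$.

By (10), $G\le\sqrt{2(1+\sqrt K)}\operatorname{tr}S$. Letting $\varepsilon\to0$ and using (9), we obtain
$$G\le\sqrt{10(1+\sqrt K)}\,\operatorname{tr}\Gamma^{1/2}.$$
Proposition 1 with $\lambda^2=10(1+\sqrt K)$ completes the proof. ∎

**Remark 3:** The value $Z_{SDP}$ is a maximum of linear functions of $\sigma$, so it is convex in the allocation $x$ of Corollary 1. The nominal time $Q(0)$ does not depend on $x$. An allocation minimizing $Z_{SDP}$ therefore has worst case expected delay within $O(\sqrt{\log m})$ of the optimum.

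## 5 Conclusions

On projects with uncorrelated activities, the deflected models of Chen, Sim, Sun and Zhang approximate the worst case expected delay within a factor whose exact order is $\sqrt m$. Finer segregation and sharper bounds on the violations leave this order unchanged, and deflected $d$-local rules improve it by at most $O(d\log m)$. A semidefinite program on pieces of paths reduces the factor to $O(\sqrt{\log m})$.

These are worst case statements with unoptimized constants. They do not conflict with the good performance observed on small grids. Three questions remain open here: whether the factor $d\log m$ in Theorem 3 is best possible, how well local rules perform with exact expectations under full independence, and whether a constant factor is attainable in polynomial time.

## References

[1] T. N. Bekjan, Z. Chen, M. Perrin and Z. Yin. Atomic decomposition and interpolation for Hardy spaces of noncommutative martingales. *Journal of Functional Analysis* 258, 2010.

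[2] D. Bertsimas and V. Goyal. On the power and limitations of affine policies in two-stage adaptive optimization. *Mathematical Programming* 134, 2012.

[3] D. Bertsimas, D. Iancu and P. Parrilo. A hierarchy of near-optimal policies for multistage adaptive optimization. *IEEE Transactions on Automatic Control* 56, 2011.

[4] D. Bertsimas, K. Natarajan and C.-P. Teo. Probabilistic combinatorial optimization: moments, semidefinite programming, and asymptotic bounds. *SIAM Journal on Optimization* 15, 2004.

[5] D. Bertsimas, M. Sim and M. Zhang. Adaptive distributionally robust optimization. *Management Science* 65, 2019.

[6] C. Chekuri and M. Pál. A recursive greedy algorithm for walks in directed graphs. *Proceedings of FOCS*, 2005.

[7] X. Chen, M. Sim, P. Sun and J. Zhang. A linear decision-based approximation approach to stochastic programming. *Operations Research* 56, 2008.

[8] A. Georghiou, W. Wiesemann and D. Kuhn. Generalized decision rule approximations for stochastic programming via liftings. *Mathematical Programming* 152, 2015.

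[9] J. Goh and M. Sim. Distributionally robust optimization and its tractable approximations. *Operations Research* 58, 2010.

[10] G. A. Hanasusanto and D. Kuhn. Conic programming reformulations of two-stage distributionally robust linear programs over Wasserstein balls. *Operations Research* 66, 2018.

[11] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[12] K. Natarajan, C.-P. Teo and Z. Zheng. Mixed 0-1 linear programs under objective uncertainty: a completely positive representation. *Operations Research* 59, 2011.

[13] I. Olkin and F. Pukelsheim. The distance between two random vectors with given dispersion matrices. *Linear Algebra and its Applications* 48, 1982.

[14] D. Padmanabhan, K. Natarajan and K. Murthy. Exploiting partial correlations in distributionally robust optimization. *Mathematical Programming* 186, 2021.

[15] G. Pisier and Q. Xu. Non-commutative martingale inequalities. *Communications in Mathematical Physics* 189, 1997.

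[16] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.
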